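# FINITE SPREADABLE SEQUENCES AND ARRAYS

Claude

*Autonomous unpublished manuscript*

Call $X_1,\dots,X_n$ spreadable if all its subsequences of a given length have the same distribution. Suppose the variables take $c\ge2$ values and $2\le k\le n$. In the worst case, the variation distance from the law of $X_1,\dots,X_k$ to the mixtures of independent, identically distributed sequences is shown to be $\min\{1,k[n^{-1}\log(1+c/n)]^{1/2}\}$, up to absolute constants. So for fixed $c$, the rate $k/n$ in the finite de Finetti theorem does not require exchangeability. No bound tending to zero holds uniformly in $c$.

Arrays of dimension $d\ge2$ are treated too. If an array is spreadable in each index separately, its corner of side $k$ is within $15d(k^{d+1}\log c/n)^{1/2}$ of the corner of an infinite separately exchangeable array. For each $d$, this order is exact when $c\ge n^2$. For fixed $d,k,c$ the error is $O(1/n)$. Jointly spreadable arrays behave differently. For $d\ge5$ there are $c$ and $k$, depending only on $d$, for which the distance to every infinite spreadable array can be at least $n^{-106/(d-4)}$ for all large $n$. Thus no power of $n$ gives a rate valid in all dimensions.

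**1. Introduction.** Ryll-Nardzewski (1957) found that de Finetti's theorem needs less than exchangeability. If all subsequences of an infinite real sequence have the same law, that law is a mixture of power probabilities. This paper is about the finite version. A sequence $X_1,\dots,X_n$ is *spreadable* if, for $i_1<\dots<i_k$, the law of $(X_{i_1},\dots,X_{i_k})$ depends only on $k$.

A finite spreadable sequence may be far from exchangeable: see Kingman (1978) and Kallenberg (2000). For instance, work modulo 7. Choose $x$ uniformly, choose $a$ independently and uniformly from $\{1,2,4\}$, and put

$$(X_1,X_2,X_3)=(x,\ x+a,\ x+2a).\tag{1}$$

This is spreadable, because $2a$ is distributed like $a$. But $X_2-X_1$ always lies in $\{1,2,4\}$, and $X_1-X_2$ never does. In particular, spreadable laws need not be mixtures of urn processes, and the usual route to a finite de Finetti theorem is closed.

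Some notation is needed. Let $S$ be a set with $c$ elements. For a probability $P$ on $S^n$, write $P_k$ for the law of the first $k$ coordinates. If $\mu$ is a probability on the probabilities on $S$, put $P_{\mu k}=\int p^k\,\mu(dp)$. Put $\|P-Q\|=2\sup_A|P(A)-Q(A)|$. Logarithms are natural, and

$$\rho(n,k,c)=k\left[\frac{\log(1+c/n)}{n}\right]^{1/2}.\tag{2}$$

(3) **THEOREM.** *Let $c\ge2$ and $n\ge2$.*

(a) *For every spreadable $P$ on $S^n$ there is a $\mu$ with*
$$\|P_k-P_{\mu k}\|\le7\rho(n,k,c)\qquad\text{for all }k\le n.$$

(b) *If $2\le k\le n$, there is a spreadable $P$ on $S^n$ with*
$$\|P_k-P_{\mu k}\|\ge10^{-6}\min\{1,\rho(n,k,c)\}\qquad\text{for all }\mu.$$
*When $c\ge4$, this remains true with any exchangeable probability on $S^k$ in place of $P_{\mu k}$.*

For exchangeable $P$, Diaconis and Freedman (1980) proved the two bounds $2ck/n$ and $k(k-1)/n$. An inequality of Stam (1978) improves the first to order $c^{1/2}k/n$; Gavalakis, Johnson and Kontoyiannis (2024) survey the later work.

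Theorem (3) shows which of these bounds depend on permutations. For $c\le n$, the rate $\rho$ is of order $c^{1/2}k/n$, so the first bound survives, even in Stam's form. The second does not. With $k=2$ and $c=n$, the error is of order $n^{-1/2}$ rather than $1/n$. For fixed $k$, it tends to zero if and only if $\log c=o(n)$.

The proof of (a) begins by conditioning on a random number of coordinates, as in Brandão and Harrow (2017) and Berta, Gavalakis and Kontoyiannis (2024). On its own, that device gives the order $k(\log c/n)^{1/2}$, which is useless beyond $k=n^{1/2}$. The additional step is Lemma (7), which compares optimal prediction with Laplace's rule of succession.

For arrays there are two notions. An $S$-valued array indexed by $\{1,\dots,n\}^d$ is *separately spreadable* if the law of its restriction to $I_1\times\dots\times I_d$ depends only on the sizes of the sets $I_j$. Its *$k$-corner* is the restriction to $\{1,\dots,k\}^d$. The role of the mixtures is played by the infinite separately exchangeable arrays of Aldous (1981) and Hoover (1979). Let $\delta_d(n,k,c)$ be the supremum, over separately spreadable arrays, of the distance from the law of the $k$-corner to the laws of $k$-corners of such infinite arrays.

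(4) **THEOREM.** *Let $d\ge2$, $c\ge2$ and $2\le k\le n$. Put $\rho_d=(k^{d+1}\log c/n)^{1/2}$.*

(a) *$\delta_d(n,k,c)\le15d\rho_d$. Also, $\delta_d(n,k,c)=O(1/n)$ when $d,k,c$ are fixed.*

(b) *If $c\ge n^2$, then $\delta_d(n,k,c)\ge10^{-6}\min\{1,\rho_d\}$.*

(c) *Fix $d$ and $c\ge256$, and let $n\to\infty$. Then $\delta_d(n,k,c)\to0$ if and only if $k=o(n^{1/(d+1)})$.*

For exchangeable arrays, sampling the indices with replacement works whenever $k=o(n^{1/2})$, in every dimension. See Volfovsky and Airoldi (2016).

Next, consider an array indexed by the $d$-element subsets of $\{1,\dots,n\}$. It is *jointly spreadable* if the law of its restriction to the subsets of $I$, relabelled in increasing order, depends only on the size of $I$. The infinite ones were described by Fremlin and Talagrand (1985) for random graphs, and by Kallenberg (1992) in general. Dodos, Tyros and Valettas (2021) proved a finite form. The restriction to $k$ points is within $\varepsilon$ of that of an infinite spreadable array, once $n$ exceeds a $2d$-fold iterated exponential of a quantity of order $c^{7k^d}/\varepsilon^2$.

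For fixed $k$ and $c$, the error is $O(1/n)$ for exchangeable arrays, for spreadable sequences, and for separately spreadable arrays. One might expect the same here. That is false.

(5) **THEOREM.** *For each $d\ge5$ there are integers $c$ and $k$ with the following property. For all sufficiently large $n$, there is a jointly spreadable $d$-dimensional array on $n$ points, with $c$ values, whose law on the first $k$ points is at distance at least*
$$n^{-106/(d-4)}$$
*from that of every infinite jointly spreadable array.*

The constant 106 has not been optimized, and the theorem excludes the rate $1/n$ only for $d>110$. Its content is that the exponent must tend to zero as $d$ grows. The exact rate for jointly spreadable arrays is not determined here.

Theorem (3a) is proved in Section 2, and Theorems (4a) and (5) in Section 3. The remaining lower bounds are in Section 4, whose constructions do not depend on the other two sections.

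**2. Entropy bounds for prediction.** Let $X_1,\dots,X_n$ be spreadable, with law $P$ on $S^n$. Write $H$ for entropy and $D$ for relative entropy. For $0\le m<n$, let $p_m$ be the conditional law of $X_{m+1}$ given $X_1,\dots,X_m$, and put
$$\eta_m=H(X_{m+1}\mid X_1,\dots,X_m).$$
By spreadability, $p_m$ is also the conditional law of $X_j$ for every $j>m$. Conditioning reduces entropy, so $\eta_m$ is nonincreasing. The object is to show that it falls very little in the middle of the sequence.

(6) **LEMMA.** *Fix $r\le n$. For $i\le r$, let $N_i$ be the number of $j\le r$ with $X_j=X_i$. Then $N_1,\dots,N_r$ all have the same distribution.*

PROOF. Fix $x\in S$. For $I\subset\{1,\dots,r\}$, the chance that $X_j=x$ for all $j\in I$ depends only on the size of $I$. By inclusion and exclusion, so does the chance that $\{j\le r:X_j=x\}=I$. Hence $P\{X_i=x,\ N_i=t\}$ does not depend on $i$. Sum over $x$. □

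(7) **LEMMA.** *If $r\ge1$ and $2r\le n+1$, then*
$$\eta_{r-1}-\eta_{n-r}\le\log\left(1+\frac{c-1}{r}\right).$$

PROOF. Put $e_r=E\log(r/N_r)$. After seeing $X_1,\dots,X_{r-1}$, Laplace's rule gives $x$ the probability
$$\frac{1+\#\{j<r:X_j=x\}}{r-1+c}.$$
So it gives $X_r$ the probability $N_r/(r-1+c)$. The conditional entropy is at most the expected logarithmic loss of any forecast. Therefore
$$\eta_{r-1}\le E\log\frac{r-1+c}{N_r}=e_r+\log\left(1+\frac{c-1}{r}\right).$$

Now choose $J$ uniformly from the last $r$ indices, independently of the sequence. Then $(X_1,\dots,X_{n-r},X_J)$ has law $P_{n-r+1}$, so
$$\eta_{n-r}=H(X_J\mid X_1,\dots,X_{n-r})\ge H(X_J\mid X_1,\dots,X_n).$$
The right side is the expected entropy of the empirical distribution of the last $r$ terms. These terms are distributed like the first $r$. So the right side equals $r^{-1}\sum_iE\log(r/N_i)$, which is $e_r$ by (6). □

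(8) **PROPOSITION.** *Put $r=\lceil n/4\rceil$. Choose $M$ uniformly from $\{r-1,\dots,2r-2\}$, independently of the sequence, and let $\mu$ be the law of $p_M$. Then*
$$D(P_k\,\|\,P_{\mu k})\le\frac{k(k-1)}{2r}\log\left(1+\frac{c-1}{r}\right)\qquad\text{for all }k\le r.$$

PROOF. Since $4r\le n+3$, we have $M+k-1\le n-r$. Given $X_1,\dots,X_m$, compare the conditional law of $(X_{m+1},\dots,X_{m+k})$ with $p_m^k$. All its marginals equal $p_m$. By the chain rule, the expected relative entropy is
$$k\eta_m-(\eta_m+\dots+\eta_{m+k-1}).$$
Averaged over the past and over $m=M$, the first law becomes $P_k$ and the second becomes $P_{\mu k}$. Relative entropy is jointly convex, so

$$D(P_k\,\|\,P_{\mu k})\le\frac1r\sum_{j=0}^{k-1}\ \sum_{m=r-1}^{2r-2}(\eta_m-\eta_{m+j}).\tag{9}$$

Expand the inner sum in the decrements $\eta_l-\eta_{l+1}\ge0$. Only those with $r-1\le l<n-r$ occur, each at most $j$ times. So the inner sum is at most $j(\eta_{r-1}-\eta_{n-r})$. Apply (7). □

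PROOF OF THEOREM (3a). Suppose $k\le r$. Pinsker's inequality and (8) give
$$\|P_k-P_{\mu k}\|^2\le2D(P_k\,\|\,P_{\mu k})\le\frac{4k^2}{n}\log\left(1+\frac{4c}{n}\right)\le16\rho^2.$$
If $k>r$, there is nothing to prove, because
$$7\rho\ge\tfrac74[n\log(1+2/n)]^{1/2}\ge\tfrac74(2\log2)^{1/2}>2.\qquad\square$$

**3. Results for arrays.** The separately spreadable case follows quickly from the theorem for sequences.

PROOF OF THEOREM (4a). Let $P$ be the law of the $k$-corner. Put $C=c^{k^{d-1}}$ and $\rho=\rho(n,k,C)$. Let $\Sigma_j$ be the operator on laws of corners which permutes the $j$th index at random.

Confine all indices but the $j$th to $\{1,\dots,k\}$. The resulting $n$ slices form a spreadable sequence with $C$ values. By (3a), $P$ is within $7\rho$ of a $\Sigma_j$-invariant law, so $\|P-\Sigma_jP\|\le14\rho$. Each $\Sigma_j$ is a contraction, and therefore
$$\|P-\Sigma_1\cdots\Sigma_dP\|\le14d\rho.$$

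Now draw an infinite sample of indices with replacement along each axis, independently. The array read at these indices is separately exchangeable. Given that the first $k$ draws on each axis are distinct, its corner has law $\Sigma_1\cdots\Sigma_dP$. Hence

$$\delta_d(n,k,c)\le14d\rho+dk(k-1)/n.\tag{10}$$

Since $\rho\le kC^{1/2}/n$, this is $O(1/n)$ for fixed $d,k,c$. Since $1+C/n\le C$, we also have $\rho\le\rho_d$. If $\rho_d\le1$, then $k^2/n\le\rho_d^2\le\rho_d$, and (10) is at most $15d\rho_d$. If $\rho_d>1$, that bound is trivial. □

The rest of this section is devoted to Theorem (5). Here is the plan. Each point carries a hidden polynomial, and the hidden data of two points reveal which comes first. The array displays only a bounded number of bits per entry. But these bits include the steps of a proof that the polynomials take the values claimed. In an infinite array with nearly the same law on $k$ points, the proofs would still be valid. They could then be used to detect order in an exchangeable sequence, which is absurd.

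The checking procedure is a form of the sum-check protocol of Lund, Fortnow, Karloff and Nisan (1992). Storing a relation symmetrically inside the points is in the spirit of Hrushovski (1992).

Put $m=d-4$ and $k=d+m+10$. For large $n$, choose a prime $q$ with $2n^{1/m}\le q\le5n^{1/m}$. Let $F$ be the field of integers modulo $q$, and put $s=(q+1)/2$. Let $G=\{0,\dots,s-1\}^m\subset F^m$, so $G$ has at least $n$ elements. Polynomials on $F^m$ of degree less than $s$ in each variable correspond one-to-one with functions from $G$ to $F$.

Give each point $u\le n$ an address $\alpha_u\in G$, such a polynomial $g_u$, and a label $\ell_u\in F$. The addresses are drawn without replacement. Given the addresses, the polynomials are uniform, subject to

$$g_u(\alpha_v)-g_v(\alpha_u)=1\qquad\text{for all }u<v.\tag{11}$$

The labels are independent, uniform, and independent of the rest.

The constraints (11) involve disjoint pairs of the values $g_u(z)$, $z\in G$. If the point $v$ is deleted, each $g_u(\alpha_v)$ becomes an independent uniform variable. So the sequence $(\alpha_u,g_u,\ell_u)$ is spreadable.

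Write $\Delta A(z)=A(z+1)-A(z)$. Define the following relations among points, where $1\le j\le m$ and repeated arguments are allowed.

| Relation | Meaning |
|---|---|
| $\mathrm{One}(b)$ | $1=\ell_b$ |
| $\mathrm{Eq}(a,b)$ | $\ell_a=\ell_b$ |
| $\mathrm{Sum}(a,a',b)$ | $\ell_a+\ell_{a'}=\ell_b$ |
| $\mathrm{Dig}_j(v,b)$ | $\alpha_v(j)=\ell_b$ |
| $\mathrm{Tab}(u,a_1,\dots,a_m,b)$ | $g_u(\ell_{a_1},\dots,\ell_{a_m})=\ell_b$ |
| $\mathrm{Line}_j(u,v,a_1,\dots,a_{j-1},t,x,b)$ | $(\Delta^{\ell_t}A)(\ell_x)=\ell_b$ |

In the last row, $\ell_t$ is read as an integer between $0$ and $q-1$, and
$$A(z)=g_u(\ell_{a_1},\dots,\ell_{a_{j-1}},\ z,\ \alpha_v(j+1),\dots,\alpha_v(m)).$$

Each relation has at most $d$ places. For a $d$-element set $I$, let $X_I$ list the truth values of all the relations on tuples from $I$, the members of $I$ being named by rank. This array $X$ is jointly spreadable, and it takes values in a set whose size $c$ depends only on $d$.

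Suppose $Y$ is an infinite jointly spreadable array whose law on the first $k$ points is within
$$\varepsilon=q^{-105}$$
of that of $X$. We will reach a contradiction for large $n$. This proves (5), since $q^{-105}\ge n^{-106/m}$ eventually. Implied constants below depend only on $d$.

Use $Y$ to define the same relations among the integers greater than $d$, as follows. If the arguments form the set $J$, read the truth value from the entry indexed by $\{1,\dots,d-|J|\}\cup J$. On any set of at most $m+10$ such integers, the pattern of relations has a law within $\varepsilon$ of the corresponding law for $X$. Call the set *legal* if its pattern, with the points taken in order, has positive probability for $X$.

Put $K=q^{13}$ and $B=\{d+1,\dots,d+K\}$. For $w>d+K$, let $Z_w$ be the pattern on $B\cup\{w\}$. The $Z_w$ form an infinite spreadable sequence with finitely many values, so they are exchangeable by (3a). Fix $u=d+K+1$ and $v=u+1$.

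A *filling* is a relation together with a choice of all its arguments but the last. Call $\tau\in B^m$ *good* if the following two conditions hold.

(i) Every set made of $u$, $v$, the entries of $\tau$, and at most eight further points of $B$ is legal.

(ii) For every filling made from $u$, $v$, the entries of $\tau$, and at most two further points of $B$, the number of $b\in B$ which make the relation true is within $K/(4q^2)$ of $K/q$.

Condition (i) will be used in this way: an implication among the relations on such a set which always holds for $X$ also holds for $Y$.

(12) **LEMMA.** *Each $\tau\in B^m$ is good with probability $1-O(1/q)$.*

PROOF. Condition (i) fails with probability at most $K^8\varepsilon=1/q$.

For (ii), fix a filling. For $b\in B$ not among its arguments, let $I_b$ indicate that $b$ makes the relation true. Put $N=\sum_b(I_b-1/q)$. Each term in the expansion of $EN^6$ involves at most $m+9$ points. So it is within $\varepsilon$ of its value for $X$, where the $I_b$ are independent with mean $1/q$. For independent indicators, Hoeffding's (1963) inequality bounds the sixth moment by $2K^3$. Thus
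$$EN^6\le2K^3+K^6\varepsilon,$$
and
$$P\{|N|>K/(8q^2)\}=O\big(q^{12}(K^{-3}+\varepsilon)\big).$$
The omitted points $b$ number at most $d$, which is less than $K/(8q^2)$ for large $n$. There are $O(K^2)$ fillings, so (ii) fails with probability $O(1/q)$. □

Call $B$ *regular* if there is a map $\lambda:B\to F$, taking each value at least $2K/(3q)$ times, such that One, Eq and Sum on $B$ are the relations given by the labels $\lambda$. Such a map is unique. When $B$ is regular, say that a filling *has value* $y$ if the set of $b\in B$ making the relation true is exactly $\lambda^{-1}(y)$.

(13) **LEMMA.** *If $\tau$ is good, then $B$ is regular, and every filling in* (ii) *has a value.*

PROOF. By (i), Eq is an equivalence relation on $B$. By (ii), each class has size within $K/(4q^2)$ of $K/q$. So there are exactly $q$ classes, each of size at least $2K/(3q)$. For a filling in (ii), the set of $b$ making the relation true is nonempty by (ii), and is a single class by (i).

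In particular, Sum assigns a class to each pair of points. By (i), this gives a well-defined operation on classes which is commutative, associative and cancellative. Each of these assertions involves at most six points. So the classes form a group of prime order $q$. The class picked out by One is not the identity, because $\mathrm{One}(b)$ excludes $\mathrm{Sum}(b,b,b)$. Let $\lambda$ be the isomorphism onto $(F,+)$ which sends that class to 1. □

Write $\beta_j(v)$ for the value of $\mathrm{Dig}_j(v,\cdot)$, and $\Gamma_u(\tau)$ for the value of $\mathrm{Tab}(u,\tau,\cdot)$, when these exist.

Say that $y\in F$ is *certified for* $(u,v)$ if $B$ is regular, all the $\beta_j(v)$ exist, and there is a family of polynomials $A_\sigma$ with the properties below. The family has one polynomial in one variable, of degree less than $s$, for each string $\sigma$ of fewer than $m$ points of $B$. First, $A_\emptyset(\beta_1(v))=y$. Second, apart from a fraction less than $\frac12 3^{-m}$ of them, all strings $\tau=(a_1,\dots,a_m)$ satisfy

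$$\begin{aligned}A_{a_1\dots a_{j-1}}(\lambda(a_j))&=A_{a_1\dots a_j}(\beta_{j+1}(v))\qquad(1\le j<m),\\ A_{a_1\dots a_{m-1}}(\lambda(a_m))&=\Gamma_u(\tau).\end{aligned}\tag{14}$$

Certification for $(v,u)$ is defined by interchanging $u$ and $v$. The definition does not mention the relations $\mathrm{Line}_j$. It depends on $Y$ only through $(Z_u,Z_v)$.

(15) **LEMMA.** *At most one $y$ is certified for $(u,v)$.*

PROOF. Suppose that families $A$ and $A'$ certify different values. Then $A_\emptyset\ne A'_\emptyset$. Call $a\in B$ *separating at* $\sigma$ if $A_\sigma(\lambda(a))\ne A'_\sigma(\lambda(a))$, or if $A_\sigma=A'_\sigma$.

Distinct polynomials of degree less than $s$ differ at more than $q/2$ elements of $F$. So at each $\sigma$, at least one third of the points of $B$ are separating. A fraction at least $3^{-m}$ of the strings $\tau$ are therefore separating at every step. One of these satisfies (14) for both families.

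Along that string, the first line of (14) shows by induction that $A_\sigma\ne A'_\sigma$ for every proper initial segment $\sigma$. The second line then gives two different values for $\Gamma_u(\tau)$. □

(16) **LEMMA.** *Suppose that the fraction of strings $\tau\in B^m$ which are not good is less than $\frac12 3^{-m}$. Then some $y$ is certified for $(u,v)$, some $y'$ is certified for $(v,u)$, and $y-y'=1$.*

PROOF. By (13), $B$ is regular and the $\beta_j(u)$ and $\beta_j(v)$ exist. Let $\sigma$, of length $j-1<m$, be an initial segment of a good string. For all $t,x\in B$, the filling $\mathrm{Line}_j(u,v,\sigma,t,x,\cdot)$ has a value. By (i), the value depends only on $\lambda(t)$ and $\lambda(x)$. Call it $L_\sigma(\lambda(t),\lambda(x))$.

We claim that
$$L_\sigma(i+1,z)=L_\sigma(i,z+1)-L_\sigma(i,z)\qquad(0\le i<s,\ z\in F).$$
To see this, take points of $B$ representing $1,\ i,\ i+1,\ z,\ z+1$ and the three values. There are at most eight of them. The relations One and Sum record that $i+1$ follows $i$, that $z+1$ follows $z$, and that $i+1\ne0$. For $X$, these facts force the displayed identity, which is an instance of Sum. Now use (i).

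In the same way, $L_\sigma(s,z)=0$. Here $s$ is recognized by the equation $s+s=1$, and $0$ by $0+0=0$.

Put $A_\sigma=L_\sigma(0,\cdot)$, so that $\Delta^sA_\sigma=0$. Every function on $F$ is a polynomial of degree less than $q$, and $\Delta$ lowers each positive degree by exactly one. So $A_\sigma$ has degree less than $s$. If $\sigma$ is not an initial segment of a good string, put $A_\sigma=0$.

Let $\tau$ be good. For $X$, the two sides of the $j$th equation in (14) both stand for
$$g_u(\ell_{a_1},\dots,\ell_{a_j},\alpha_v(j+1),\dots,\alpha_v(m)).$$
This equality can be expressed with at most four further points of $B$: one for 0, one for $\beta_{j+1}(v)$ if $j<m$, and one for each side. By (i), $\tau$ satisfies (14). Hence $y=A_\emptyset(\beta_1(v))$ is certified for $(u,v)$. The relations $\mathrm{Line}_j(v,u,\dots)$ give $y'$ in the same way.

For $X$, the quantities $y$ and $y'$ stand for $g_u(\alpha_v)$ and $g_v(\alpha_u)$. Take points representing $0,\ 1,\ \beta_1(u),\ \beta_1(v),\ y,\ y'$. Since $u<v$, (11) and (i) give $y-y'=1$. □

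PROOF OF THEOREM (5). Let $\Omega_+$ be the event that certified values $y$ and $y'$ exist for $(u,v)$ and $(v,u)$, with $y-y'=1$. Define $\Omega_-$ likewise, with $y-y'=-1$. These events are disjoint, by (15) and because $q$ is odd. Interchanging $Z_u$ and $Z_v$ interchanges them. By exchangeability, $P(\Omega_+)\le\frac12$.

On the other hand, (12), (16) and Markov's inequality show that $P(\Omega_+)=1-O(1/q)$. For large $n$ this is a contradiction. □

**4. Examples attaining the bounds.** The main example has two layers. First, colours are drawn from an urn. Then signs are generated, with a small correlation between each pair. The direction of that correlation depends on the two colours and on which comes first. The work lies in making the correlation as large as possible while keeping the covariance matrix positive.

Write $|A|$ for the operator norm of a matrix $A$.

(17) **LEMMA.** *For $q\ge2$ there is an antisymmetric $q\times q$ matrix $T$, with entries $\pm1$ off the diagonal, having the following property. For $1\le m\le q$, every submatrix with at most $m$ rows and $m$ columns has norm at most $8(mq)^{1/4}$.*

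PROOF. Choose the entries above the diagonal by tossing a fair coin. For unit vectors $x$ and $y$,
$$x\cdot Ty=\sum_{a<b}T(a,b)(x_ay_b-x_by_a),$$
and the squares of the coefficients add up to at most 1. So $P\{x\cdot Ty>t\}\le e^{-t^2/2}$.

The unit sphere of $\mathbb R^m$ has a $\frac14$-net with at most $9^m$ points. The norm of an $m\times m$ matrix is at most twice the maximum of its bilinear form over this net (Vershynin (2018), Chapter 4).

Put $z=q/m$ and $t=4(mq)^{1/4}$. There are at most $(9ez)^{2m}$ choices of rows, columns and net points. The chance that the assertion fails for this $m$ is therefore at most
$$\exp\{-m[8z^{1/2}-2\log(9ez)]\}\le e^{-m}.$$
These bounds have sum less than 1. □

The next lemma uses a dyadic splitting familiar from the ranking of random tournaments; see de la Vega (1983).

(18) **LEMMA.** *Let $2\le q\le n$ and $b=\lceil n/q\rceil$. Let $z_1,\dots,z_n\in\{1,\dots,q\}$, with no value occurring more than $b$ times. With $T$ as in* (17), *define a symmetric matrix by*
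$$A_{ij}=\operatorname{sgn}(j-i)\,T(z_i,z_j).$$
*Then $|A|\le125\,n/q^{1/2}$.*

PROOF. For each power of two $t<n$, cut $\{1,\dots,n\}$ into consecutive intervals of length $2t$, the last possibly shorter. Split each interval into its first $t$ points $I$ and the remainder $J$. Each pair $i<j$ lies in $I\times J$ for exactly one $t$ and one interval. Accordingly, $A=\sum_tA^{(t)}$, where $A^{(t)}$ is block diagonal. Its norm is the largest norm of the matrices
$$R=\big(T(z_i,z_j)\big)_{i\in I,\,j\in J}.$$

If $t\le b$, use $|R|\le t$. These terms contribute at most $2b$.

If $t>b$, sort $I$ by the value of $z_i$ and deal it cyclically into $b$ piles. Within a pile the values are distinct. Their number is at most $\lceil t/b\rceil\le\min\{q,2t/b\}$. Do the same for $J$. Now $R$ is a $b\times b$ array of submatrices of $T$, so
$$|R|\le8b(2tq/b)^{1/4}.$$
Sum this geometric series, using $t<bq$:
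$$|A|\le2b+\frac{8b(2q^2)^{1/4}}{1-2^{-1/4}}\le62\,bq^{1/2}.$$
Finally, $b\le2n/q$. □

Here is the example. Fix $2\le q\le n$, $2\le k\le n$ and $r\ge1$. Put
$$\sigma=\min\left\{1,\frac{k(qr)^{1/2}}{250n}\right\},\qquad\theta=\frac{\sigma}{kr^{1/2}}.$$
An urn holds $n$ balls of $q$ colours, divided as evenly as possible. Let $Z_1,\dots,Z_n$ be the colours drawn without replacement, and form $A$ from them as in (18). Then $\theta|A|\le\frac12$.

Given the colours, a *sign column* is the vector of signs of a centered normal vector with covariance $I+\theta A$. Take $r$ conditionally independent sign columns. Let $V_i\in\{-1,1\}^r$ list their $i$th entries.

(19) **PROPOSITION.** *The sequence $(Z_i,V_i)$, $1\le i\le n$, is spreadable. If $P$ is its law, then $\|P_k-R\|\ge\sigma/750$ for every exchangeable $R$.*

PROOF. The colours are exchangeable. The conditional covariance matrix of an increasing subsequence is computed from the colours of that subsequence, always by the same formula. So $P$ is spreadable.

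Consider the statistic
$$W=\frac{1}{kr^{1/2}}\sum_{i<j\le k}T(Z_i,Z_j)\,V_i\cdot V_j.$$
Reversing the $k$ terms changes $W$ to $-W$. Thus every odd function of $W$ has mean zero under every exchangeable law.

Standard normal variables with correlation $\theta$ have signs with correlation $(2/\pi)\arcsin\theta\ge2\theta/\pi$. Also, $P\{Z_i\ne Z_j\}\ge\frac12$ for $i\ne j$. Therefore

$$E_PW\ge\frac{r}{kr^{1/2}}\cdot\frac{2\theta}{\pi}\cdot\frac{k(k-1)}{4}\ge\frac{\sigma}{4\pi}.\tag{20}$$

It remains to truncate $W$. Let $Q$ be the law of the first $k$ colours together with independent fair signs. This law is exchangeable. Put $f=dP_k/dQ-1$.

Let $A_k$ be the upper left $k\times k$ block of $A$. The density of $N(0,I+\theta A_k)$ with respect to $N(0,I)$ has second moment $\det(I-\theta^2A_k^2)^{-1/2}$. Passing to signs cannot increase this moment. The eigenvalues of $\theta A_k$ lie in $[-\frac12,\frac12]$, and their squares add up to at most $\theta^2k^2$. Since $-\frac12\log(1-x)\le\frac23x$ for $0\le x\le\frac14$,

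$$E_Qf^2\le\exp(\tfrac23\sigma^2)-1\le\sigma^2.\tag{21}$$

Under $Q$, and given the colours, $W$ is a polynomial of degree two in independent fair signs, with second moment at most $\frac12$. By the inequality of Bonami (1970), the fourth moment of such a polynomial is at most 81 times the square of its second moment. So $E_QW^4\le81/4$.

Let $W'=\max\{-30,\min\{W,30\}\}$. Then $|W-W'|\le W^2/120$, and $E_Q(W-W')=0$. By (21) and the Schwarz inequality,
$$|E_P(W-W')|=|E_Q[f(W-W')]|\le\frac{3\sigma}{80}.$$
With (20), this gives $E_PW'\ge\sigma/25$. But $E_RW'=0$ and $|W'|\le30$. □

In the applications below, the example may use only some of the letters of $S$. This does no harm: mapping the unused letters to one that is used preserves exchangeability and cannot increase distance.

PROOF OF THEOREM (3b). Suppose first that $c\ge4$. If $c<2n$, take $q=\lfloor c/2\rfloor$ and $r=1$. If $c\ge2n$, take $q=n$ and $r=\lfloor\log_2(c/n)\rfloor$. In both cases $q2^r\le c$, and
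$$qr\ge\tfrac13\,n\log(1+c/n).$$
Indeed, in the first case $n\log(1+c/n)\le c\le3q$, and in the second $1+c/n\le5^r$. So $\sigma\ge\min\{1,\rho\}/434$, and (19) gives the result.

Now let $c$ be 2 or 3. Here $\rho\le3^{1/2}k/n$. The order $k/n$ was shown to be necessary asymptotically by Diaconis and Freedman (1980). The following example covers all $k$ and $n$.

Put $t=n^{-1/2}$. Let $P$ have density
$$\tfrac13\Big[2+\operatorname{Re}\prod_{l=1}^n(1+itx_l)\Big]$$
with respect to fair coin tossing on $\{-1,1\}^n$. This is positive, because the product has modulus at most $e^{1/2}$. The law is exchangeable, and its marginals are given by the same formula with fewer factors.

Put $j=\lfloor k/2\rfloor$ and $\phi=\arcsin(j^{-1/2})$. Consider
$$U=\sin[\phi(x_1+\dots+x_j)]\cdot\sin[\phi(x_{j+1}+\dots+x_{2j})].$$
Under a power probability, the mean of $U$ is a square. So its mean is nonnegative under every mixture. Direct computation gives $E_PU=-a^2/3$, where
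$$a=\tfrac12\big[(\cos\phi+t\sin\phi)^j-(\cos\phi-t\sin\phi)^j\big]\ge jt\sin\phi\,\cos^{j-1}\phi.$$
Hence $a^2\ge j/(en)$. Since $|U|\le1$ and $j\ge k/3$, the distance from $P_k$ to any mixture is at least $k/(9en)$. □

PROOF OF THEOREM (4b). Take $q=n$, $r_0=\lfloor\log_2(c/n)\rfloor$ and $r=r_0k^{d-1}$. Since $c\ge n^2$, we have $r_0\ge\frac13\log c$.

Draw the colours once. For each $w\in\{1,\dots,n\}^{d-1}$, take $r_0$ sign columns, all conditionally independent. Let the entry at $(i,w)$ consist of $Z_i$ and the $i$th signs of the columns attached to $w$. This array is separately spreadable, and has at most $c$ values.

The $i$th slice of the $k$-corner determines the pair $(Z_i,V_i)$ of (19), by a rule that does not depend on $i$. Applied to a separately exchangeable array, the same rule produces an exchangeable sequence. So the distance is at least $\sigma/750$, and $\sigma\ge\min\{1,\rho_d\}/434$. □

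PROOF OF THEOREM (4c). Sufficiency follows from (4a). For necessity, suppose that $k^{d+1}\ge\gamma n$ along a sequence $n\to\infty$, where $\gamma>0$.

Use the last construction with $r_0=1$, but do not display the colours. Instead, write $Z_i-1$ with seven digits in base $b=\lceil n^{1/7}\rceil$. In each entry $(i,w)$, record the sign and seven fresh coin tosses, whose chances of heads are these digits divided by $b$. The array is still separately spreadable, and now has $2^8$ values.

Each slice of the $k$-corner has $k^{d-1}\ge(\gamma n)^{1/3}$ entries, for large $n$. Estimate each digit from the corresponding frequency of heads in the slice. By Hoeffding's inequality, the chance that any of the $7k$ digits is misread is at most
$$14k\exp\{-k^{d-1}/(2b^2)\}.$$
This tends to zero, because $\frac13>\frac27$. The argument for (4b) now gives
$$\delta_d(n,k,c)\ge\tfrac1{750}\min\{1,\gamma^{1/2}/250\}-o(1).\qquad\square$$
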